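# Boolean Versus Real Rank for Tensors of High Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary tensor can be factorized over the reals or in Boolean arithmetic, and Miettinen asked how far apart the two ranks can be. For an $N$-way tensor of real rank $r$, the general upper bound on the Boolean rank has been roughly $2^{Nr}$.**

**We identify the exact rate at which the worst case grows with $N$. The largest Boolean rank is $2^{\kappa(r)N\pm O(r^2+r\log N)}$, where the integer $\kappa(r)=O(\sqrt r)$ is the largest parity certificate complexity, at a 1-input, of a Boolean function with at most $r$ Fourier coefficients. If the real decomposition satisfies a full-column-rank condition, the error term drops to $O(r\log^3 r+r\log N)$. Both bounds come from a theorem that partitions any binary tensor of low real rank into parity tensors. It follows that the log-rank conjecture for tensors of order $N\ge r^2$, with linear dependence on $N$, is equivalent to the log-rank conjecture for XOR functions. The results concern high order and give no new bound for 3-way tensors.**

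***Keywords*—Boolean tensor rank; CP decomposition; log-rank conjecture; parity certificates; totally real numbers**

## I. Introduction

A Boolean CP decomposition describes a binary tensor as a union of all-1s boxes. A real CP decomposition may use arbitrary numbers and cancellation. Miettinen [1] concluded his study of Boolean tensor factorizations by asking for the extremal differences between the two ranks.

In one direction, inclusion–exclusion shows that Boolean rank $b$ implies real rank at most $2^b-1$, and an exponential gap occurs already for matrices. The other direction is much harder. For matrices it is a form of the log-rank conjecture [2], and the best published bound says that real rank $r$ implies Boolean rank $2^{O(\sqrt r)}$ [3], [4]. For $N$-way tensors, the only general method we know of enumerates the distinct slices of every further mode, at a cost of $2^r$ per mode.

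Some cost per mode is unavoidable. The tensor that indicates whether $N$ bits have even parity has real rank 2 and Boolean rank $2^{N-1}$. More generally, one can add up $N$ vectors over $\mathbb F_2$ and apply a Boolean function with $r$ Fourier coefficients. We call the result a parity tensor.

This paper shows that parity tensors account for all of the exponential growth in $N$. Every binary tensor of real rank $r$ can be partitioned into $2^{O(r^2+r\log N)}$ parity tensors. For regular decompositions, such as those with two factor matrices of full column rank, $2^{O(r\log^3r+r\log N)}$ pieces suffice. Up to logarithmic factors in the exponent, this is what slice enumeration pays for a single mode.

As a result, the worst-case cost per mode tends to exactly $2^{\kappa(r)}$, where $\kappa(r)$ is a well-studied parameter of Boolean functions. Its value is open, but it is known to be $O(\sqrt r)$. The Boolean rank is therefore $2^{O(N\sqrt r)}$ once $N\ge r^{3/2}$, and for regular decompositions once $N\ge\sqrt r\log^3r$.

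The main step is arithmetic. Ratios between rows of a real factor matrix turn out to be totally real algebraic numbers. Every such number other than $\pm1$ increases a certain volume by a constant factor, and binary data leaves little room for that volume to grow. Most real factors are thus forced to be sign vectors.

## II. Background and Basic Definitions

We fix the notation, define the ranks and the special tensors used in the proofs, and list the results that we need from communication complexity.

### A. Notation

An $N$-way tensor $\mathcal X$ has entries $\mathcal X(x)$ for $x=(x_1,\dots,x_N)\in I_1\times\dots\times I_N$. The sets $I_i$ are finite, and none of our bounds depends on their sizes. A *box* is a product of nonempty subsets of the $I_i$. The element-wise product of vectors is $p*q$, and $|p|$ is the vector of absolute values. We write $\log$ for the binary logarithm. Constants in $O(\cdot)$ are absolute, and $N,r\ge2$ unless stated otherwise.

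Every $g\colon\mathbb F_2^m\to\mathbb R$ has a Fourier expansion $g(u)=\sum_\alpha\hat g(\alpha)(-1)^{\langle\alpha,u\rangle}$. Its *sparsity* is the number of nonzero coefficients.

### B. Ranks and Factorizations

**Definition 1** (Real and Boolean rank)**.** A *real decomposition of length $r$* consists of real factor matrices $A^{(1)},\dots,A^{(N)}$ with $r$ columns such that
$$\mathcal X(x)=\sum_{t=1}^r\prod_{i=1}^N a^{(i)}_{x_it}.$$
The *real rank* is the least such $r$. The *Boolean rank* $\operatorname{rank}_B(\mathcal X)$ of a binary tensor is the least number of all-1s boxes that cover its 1s. We let $\beta(N,r)$ be the largest Boolean rank of an $N$-way binary tensor of real rank at most $r$.

The slices of such a tensor along any mode span a space of dimension at most $r$. A vector in this space is determined by at most $r$ suitably chosen entries. Hence *each mode has at most $2^r$ distinct slices*, which gives $\beta(N,r)\le2^{(N-1)r}$.

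For a set $L$ of modes, $A^L$ denotes the Khatri–Rao product of their factor matrices. Its rows are the element-wise products of one row from each mode of $L$. If $L$ is empty, it is a single row of 1s.

**Definition 2** (Regular decomposition)**.** A real decomposition is *regular* if

- (a) two of its factor matrices have full column rank, or
- (b) the modes can be split into three groups $L_1,L_2,L_3$ such that every $A^{L_j}$ has full column rank.

Conditions of this kind are customary in uniqueness theorems and algorithms for the CP decomposition [5].

**Definition 3** (Sign and parity tensors)**.** Suppose that
$$\mathcal X(x)=f\bigl(s_1(x_1)+\dots+s_N(x_N)\bigr)\tag{1}$$
for some maps $s_i\colon I_i\to\mathbb F_2^m$. If $m=r$ and $f(u)=\sum_tc_t(-1)^{u_t}$ with real $c_t$, then $\mathcal X$ is an *$r$-sign tensor*. If $m\le r$, the sparsity of $f$ is at most $r$, and $f$ takes values in $\{0,1\}$ *on all of* $\mathbb F_2^m$, then $\mathcal X$ is an *$r$-parity tensor*.

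The distinction matters. For a binary sign tensor, $f$ needs to be Boolean only on the sums that occur in (1).

**Definition 4** (Parity complexities)**.** Let $f\colon\mathbb F_2^m\to\{0,1\}$ and $f(v)=1$. The *parity certificate complexity* of $f$ at $v$ is the least codimension of a subspace $H$ with $f=1$ on $v+H$. Its maximum over all $m$, all $f$ of sparsity at most $r$, and all such $v$ is $\kappa(r)$. Similarly, $\delta(r)$ is the least depth that suffices for computing every such $f$ by a decision tree that queries linear forms.

### C. Relations to Communication Complexity

The matrix $\bigl(f(x+y)\bigr)_{x,y}$ is called an *XOR function*, and its rank equals the sparsity of $f$. The log-rank conjecture for XOR functions asserts that its deterministic communication complexity $D$ is polylogarithmic in this rank. We use the following results only in Corollaries 10 and 11 and in the discussion.

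1. $\kappa(r)\le\delta(r)\le\kappa(r)\kappa(r+1)$ [6].
2. $\delta(r)=O(\sqrt r)$ [7], [8].
3. $\kappa(r)=\Omega((\log r)^{1.58})$ [9].
4. Every $f$ has a parity decision tree of depth $O(D^6)$ [10].

A tree of depth $d$ gives a protocol of cost $2d$. By items 1 and 4, the conjecture for XOR functions therefore holds if and only if $\kappa(r)$ is polylogarithmic in $r$.

## III. Theory

We first bound the Boolean rank of parity tensors from both sides. We then reduce arbitrary tensors to sign tensors, and sign tensors to parity tensors.

### A. Boolean Rank of Parity Tensors

A sparse function that vanishes on an affine subspace also vanishes on one that contains it and has a short description.

**Lemma 1.** *Let the Fourier support of $g\colon\mathbb F_2^m\to\mathbb R$ lie in $E$, and let $g$ vanish on $v+V$ for a subspace $V$. Let $W$ be the span of $(E+E)\cap V^\perp$. Then $g$ vanishes on $v+W^\perp$.*

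*Proof:* Distinct characters of a subspace $H$ are linearly independent. Thus $g$ vanishes on $v+H$ exactly when the numbers $\hat g(\alpha)(-1)^{\langle\alpha,v\rangle}$ sum to zero over each class of $E$ modulo $H^\perp$. The classes of $E$ modulo $V^\perp$ and modulo $W$ are the same. ∎

**Proposition 2.** *For all $N$ and $r$ there is an $N$-way binary tensor with a regular decomposition of length at most $r$ and*
$$\log\operatorname{rank}_B(\mathcal X)\ge\kappa(r)\,(N-1-2\log r).$$

*Proof:* Let $f\colon\mathbb F_2^m\to\{0,1\}$ and $v$ attain $\kappa=\kappa(r)$. Put $\mathcal X(x)=f(x_1+\dots+x_N)$ with $x_i\in\mathbb F_2^m$. The Fourier expansion of $f$ is a real decomposition in which all factor matrices have full column rank.

Let $Z=\{x:\sum_ix_i=v\}$, a set of $2^{m(N-1)}$ positions of 1s. Consider an all-1s box $Q$ that contains a point $o\in Z$. For $x\in Q$, let $V$ be the span of the vectors $x_i+o_i$. Every tuple that takes each coordinate from $x$ or from $o$ lies in $Q$, so $f=1$ on $v+V$.

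Apply Lemma 1 to $f-1$, with $E$ the Fourier support of $f$ together with $0$. Since $f=1$ on $v+W^\perp$, we have $\dim W\ge\kappa$. Hence some $\kappa$ independent elements of $E+E$ are orthogonal to all $x_i+o_i$.

The set $E+E$ has at most $\binom{r+1}2\le r^2$ nonzero elements. Each choice of $\kappa$ independent ones allows $2^{(m-\kappa)(N-1)}$ points $x\in Z$. So $Q$ covers at most a fraction $r^{2\kappa}2^{-\kappa(N-1)}$ of $Z$. ∎

**Proposition 3.** *An $N$-way $r$-parity tensor has Boolean rank at most $2^{r+\kappa(r)(N-1)}$. Its 1s can be partitioned into at most $2^{\delta(r)N}$ boxes.*

*Proof:* For each of the at most $2^r$ points $v$ with $f(v)=1$, take a subspace $H$ of codimension at most $\kappa(r)$ with $f=1$ on $v+H$. Prescribe the coset of $H$ containing each $s_i(x_i)$, subject to these cosets adding up to $v+H$. This gives at most $2^{\kappa(r)(N-1)}$ all-1s boxes, and they cover every $x$ whose sum is $v$.

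For the second claim, follow a parity decision tree for $f$, and at each query split every mode by the value of the queried form on $s_i(x_i)$. ∎

### B. Magnitudes of the Real Factors

A number field $K$ of degree $d$ is *totally real* if all its $d$ embeddings $\sigma\colon K\to\mathbb C$ have real image. For nonzero $\alpha\in K$, let $g_\alpha(z)=\prod_\sigma(z-\sigma\alpha)$, and let $a(\alpha)$ be the least positive integer $a$ with $ag_\alpha\in\mathbb Z[z]$. Define the *weight*
$$w(\alpha)=a(\alpha)^2\prod_\sigma\frac{1+(\sigma\alpha)^2}{2}.$$
Clearly $w(\pm1)=1$. The next lemma is a version, for this weight, of Schinzel's height gap [11] and of quantitative forms of Northcott's theorem [12].

**Lemma 4.** *Let $K$ be totally real of degree $d$.*

1. *Every $\alpha\in K\setminus\{0,\pm1\}$ has $w(\alpha)\ge(5/4)^{d/2}$.*
2. *For every $\omega\ge1$, at most $\omega^{42}$ elements of $K\setminus\{0,\pm1\}$ have weight at most $\omega$.*

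*Proof:* Write $a=a(\alpha)$. The polynomial $ag_\alpha$ takes nonzero integer values at $0$, $1$ and $-1$, so
$$a^2\prod_\sigma|\sigma\alpha|\ge a,\qquad a^2\prod_\sigma|1-(\sigma\alpha)^2|\ge1.\tag{2}$$
We have $\bigl(\frac{1+\lambda^2}2\bigr)^2=\lambda^2+\frac14(1-\lambda^2)^2$. Both summands are nonnegative for real $\lambda$, and the geometric mean is superadditive. Therefore
$$w(\alpha)^{2/d}\ge\Bigl(a^2\prod_\sigma|\sigma\alpha|\Bigr)^{2/d}+\frac14\Bigl(a^2\prod_\sigma|1-(\sigma\alpha)^2|\Bigr)^{2/d}\ge\frac54 .$$

For the second claim we may thus assume $(5/4)^{d/2}\le\omega$. By (2) and $(1+\lambda^2)/2\ge|\lambda|$, an element of weight at most $\omega$ has $a(\alpha)\le\omega$. Fix the value $a=a(\alpha)$ and assign to $\alpha$ the integers $k_\sigma=\lfloor a^{2/d}\sigma\alpha\rfloor$.

This assignment is injective. The leading coefficient of an integer polynomial, multiplied by any subcollection of its roots, is an algebraic integer. So if $\alpha\ne\alpha'$ have the same $a$, expanding the product shows that the nonzero rational number $a^2\prod_\sigma(\sigma\alpha-\sigma\alpha')$ is an integer. Hence $a^{2/d}|\sigma\alpha-\sigma\alpha'|\ge1$ for some $\sigma$.

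Since $2+|\lambda|\le5(1+\lambda^2)/2$, we also have
$$\prod_\sigma(1+|k_\sigma|)\le a^2\prod_\sigma(2+|\sigma\alpha|)\le5^d\omega .$$
The number of integer vectors satisfying this inequality is at most
$$(5^d\omega)^2\Bigl(\sum_{k\in\mathbb Z}(1+|k|)^{-2}\Bigr)^d\le75^d\omega^2.$$
Summing over $a$ gives $75^d\omega^3$. This is at most $\omega^{42}$ because $75\le(5/4)^{39/2}$. ∎

The following theorem is the core of the paper. Its bounds do not depend on the number $k$ of modes.

**Theorem 5.** *Let $B$ and $C$ be real matrices with $r\ge1$ columns, both of full column rank. Let $P_1,\dots,P_k$ be finite nonempty sets of vectors in $(\mathbb R\setminus\{0\})^r$ such that*
$$B\operatorname{diag}(p_1*\dots*p_k)\,C^T$$
*is binary for all $p_i\in P_i$. Let $n_i$ be the number of distinct vectors $|p|$ with $p\in P_i$. Then at most $9r\ln r$ of the $n_i$ exceed 1, and*
$$\sum_{i=1}^k\ln n_i\le(93+9\ln 2r)\,r\ln r.$$

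*Proof:* Delete rows so that $B$ and $C$ are square and invertible. Divide each $P_i$ element-wise by one of its members, and absorb these members into $C$. The $n_i$ do not change, and now every $P_i$ contains the all-1s vector $\mathbf 1$. Put
$$M(q)=B\operatorname{diag}(q)C^T,\qquad T(q)=B\operatorname{diag}(q)B^{-1}.$$

*The entries are totally real.* For $q\in P_i$, the matrix $T(q)=M(q)M(\mathbf 1)^{-1}$ is rational. Let $\mathcal K\subseteq\mathbb R^r$ be the $\mathbb Q$-algebra generated by all the $P_i$ under the element-wise product. The map $T$ embeds it into the rational matrices, so it has finite dimension. It has no nonzero nilpotents, and so it is a product $K_1\times\dots\times K_s$ of number fields, with $s\le r$. We write $q^{(j)}$ for the component of $q$ in $K_j$.

Each coordinate of $\mathbb R^r$ is given by an embedding of one $K_j$, and each $K_j$ occurs. Consider an element that is a nonzero primitive element in $K_j$ and zero in the other fields. Its characteristic polynomial is rational, so it is a power of $z$ times a power of the minimal polynomial of that primitive element. Hence all embeddings of $K_j$ occur among the coordinates, with a common multiplicity $e_j\ge1$. In particular, $K_j$ is totally real, and
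$$\det(zI-T(q))=\prod_jg_{q^{(j)}}(z)^{e_j}\qquad(q\in P_i).\tag{3}$$

*A bounded potential.* Let $S_i\subseteq\{0,1\}^r$ be the set of all columns of the matrices $M(q_1*\dots*q_i)$ with $q_l\in P_l$. The set $S_0$ consists of the columns of $M(\mathbf 1)$ and is a basis. For $q\in P_i$,
$$S_{i-1}\subseteq S_i,\qquad T(q)S_{i-1}\subseteq S_i.\tag{4}$$
Let $\Lambda_i\subseteq\mathbb Z^r$ be the lattice generated by $S_i$. Let $D_i$ be the maximum of $\det\mathbb E[yy^T]$ over all distributions of $y$ on $S_i$, and put
$$\Psi_i=D_i/\operatorname{covol}(\Lambda_i)^2.$$
The uniform distribution on $S_0$ gives $\Psi_0\ge r^{-r}$. Hadamard's inequality gives $D_k\le1$, so $\Psi_k\le1$. The ratios $\rho_i=\Psi_i/\Psi_{i-1}$ therefore satisfy
$$\sum_i\ln\rho_i\le r\ln r.\tag{5}$$

*The growth in one step.* We claim that every $q\in P_i$ satisfies
$$\rho_i\ge\prod_jw(q^{(j)}).\tag{6}$$
Write $T=T(q)$, and let $\Sigma$ be a second-moment matrix attaining $D_{i-1}$. By (4), the matrix $(\Sigma+T\Sigma T^T)/2$ is a second-moment matrix on $S_i$. With $G=\Sigma^{-1/2}T\Sigma^{1/2}$ this gives
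$$D_i/D_{i-1}\ge2^{-r}\det(I+GG^T).$$
After an orthogonal change of basis, $G$ is triangular with diagonal $q$. By the Cauchy–Binet formula, $\det(I+GG^T)$ is the sum of the squares of all minors of $G$, including the empty one. Keeping only the principal minors yields
$$D_i/D_{i-1}\ge\prod_t\frac{1+q_t^2}2.\tag{7}$$

Next let $\iota$ be the index of $\Lambda_{i-1}$ in $\Lambda_i$. By (4), both the identity and $T$ map $\Lambda_{i-1}$ into $\Lambda_i$. In bases of the two lattices they are given by integer matrices $J$ and $J'$, with $|\det J|=\iota$. Thus
$$\iota\det(zI-T)=\pm\det(zJ-J')\in\mathbb Z[z].$$
By (3) and Gauss's lemma, $\prod_ja(q^{(j)})^{e_j}$ divides $\iota$. Since $\rho_i=\iota^2D_i/D_{i-1}$, inequality (7) gives $\rho_i\ge\prod_jw(q^{(j)})^{e_j}$. All weights are at least 1, so (6) follows.

*Counting.* Put $\theta=84+9\ln2r$. List $K_j\setminus\{0,\pm1\}$ by increasing weight. By Lemma 4, the $l$th element has weight at least $l^{1/42}$, and also at least $\sqrt{5/4}>e^{1/9}$. Hence
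$$\sum_{\alpha\in K_j\setminus\{0,\pm1\}}w(\alpha)^{-\theta}\le\frac1{2r}\sum_{l\ge1}l^{-2}\le\frac1r .$$
The vector $|q|$ is determined by the list of pairs $(j,q^{(j)})$ with $q^{(j)}\ne\pm1$. Summing $\prod_jw(q^{(j)})^{-\theta}$ over the lists that occur in $P_i$, and using (6), we obtain
$$n_i\rho_i^{-\theta}\le(1+1/r)^s\le e .$$
If $n_i>1$, some list is nonempty, and (6) gives $9\ln\rho_i\ge1$. Thus $\ln n_i\le(\theta+9)\ln\rho_i$ for every $i$. Both claims now follow from (5). ∎

To apply the theorem we must remove the zeros and supply the matrices $B$ and $C$.

**Lemma 6.** *Let a binary $N$-way tensor have a real decomposition of length $r$. Its index set can be partitioned into $2^{O(r^2+r\log N)}$ boxes, on each of which it is an $r$-sign tensor. If the decomposition is regular, $2^{O(r\log^2r+r\log N)}$ boxes suffice.*

*Proof:* We use three kinds of splitting.

- To *split by zeros* on a set of modes, record for each term the first of these modes in which its factor entry is zero, or that there is none. This gives at most $(N+1)^r$ boxes. On each of them, the product of a term over these modes is either identically zero or nowhere zero.
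- To *split by magnitudes*, group the indices of each mode by the absolute values of their rows, ignoring the terms that vanish. On each resulting box, the product of a term over these modes is a constant times a product of signs.
- To *freeze* a mode, group its indices into at most $2^r$ classes with equal slices. Within a class, every index can be replaced by one representative.

*Regular decompositions.* Suppose that $L$ and $R$ are disjoint sets of modes and that $A^L$ and $A^R$ have full column rank. Split the remaining modes by zeros. On each piece, apply Theorem 5 to the surviving terms, taking for $B$ and $C$ the corresponding columns of $A^L$ and $A^R$. It shows that splitting by magnitudes creates $2^{O(r\log^2r)}$ boxes.

In case (a) of Definition 2, we do this with the two full-rank modes as $L$ and $R$, and then freeze those two modes. In case (b), we do it for each of the three groups, with the other two, unrestricted, as $L$ and $R$. We then take the product of the three partitions. Both cases give the claimed number of sign tensors.

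*Arbitrary decompositions.* Split all modes by zeros, consider one piece, and discard the vanishing terms. If none is left, the piece is zero and we are done. Otherwise, rescale the columns so that every factor matrix has an all-1s row, keeping a separate coefficient for each term. The row space $V_L$ of $A^L$ is then increasing in $L$.

Starting from $L=\emptyset$, add modes as long as some mode increases $\dim V_L$. Build $R$ in the same way from the modes outside $L$. Each set has fewer than $r$ modes. Every row $q$ of a remaining mode satisfies $q*V_L\subseteq V_L$ and $q*V_R\subseteq V_R$.

Call two terms equivalent if their columns agree in all remaining modes. Together with $\mathbf 1$, the rows of these modes generate the algebra of all vectors that are constant on the equivalence classes. Hence $V_L$ and $V_R$ are closed under multiplication by class indicators. If $A^L_c$ is the block of columns in class $c$, it follows that
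$$\operatorname{rank}A^L=\sum_c\operatorname{rank}A^L_c .$$
The column spaces of these blocks are therefore independent, and the same holds for $R$.

Let $\Delta_c$ be the diagonal matrix of the coefficients in class $c$, and take a rank factorization
$$A^L_c\Delta_c(A^R_c)^T=B_cC_c^T.$$
The column spaces of $B_c$ and $C_c$ lie in those of $A^L_c$ and $A^R_c$. So the concatenations $B=[B_c]_c$ and $C=[C_c]_c$ have full column rank, with at most $r$ columns. They give a decomposition of the piece in which $L$ and $R$ each act as a single mode, while every term from class $c$ keeps the common column of that class in each remaining mode.

Unless the piece is zero, Theorem 5 now lets us split the remaining modes by magnitudes into $2^{O(r\log^2r)}$ boxes. Finally we freeze the modes of $L\cup R$, which multiplies the number of boxes by at most $2^{2r^2}$. ∎

### C. From Signs to Parities

It remains to make the function in (1) Boolean on a whole space. The counting step below is Karger's contraction argument [13], in the form used for linear codes in [14].

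**Lemma 7.** *The index set of a binary $r$-sign tensor of any order can be partitioned into $2^{O(r\log^3r)}$ boxes, on each of which it is an $r$-parity tensor.*

*Proof:* Let the tensor be given by (1). For a box $Q=Q_1\times\dots\times Q_N$, let $U\subseteq\mathbb F_2^r$ be the span of all $s_i(y)+s_i(y')$ with $y,y'\in Q_i$. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$, and put
$$h=1+4\ln(r+1),\qquad\lambda=2hH_r\log(2r)=O(\log^3r).$$
We show by induction on $\dim U$ that $Q$ can be partitioned into at most $2^{\lambda\dim U}$ parity tensors. If $U=0$, the tensor is constant on $Q$.

Otherwise, fix $o\in Q$ and write $v=\sum_is_i(o_i)$ and $d_i(y)=s_i(y)+s_i(o_i)$. Let $\Gamma$ be the set of vectors outside $U^\perp$ with at most four 1s. It is nonempty, and $|\Gamma|\le(r+1)^4$. For $x\in Q$ and $\gamma\in\Gamma$, let $n(x,\gamma)$ be the number of modes $i$ with $\langle\gamma,d_i(x_i)\rangle=1$. By the minimax theorem, one of the following cases holds.

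*Case 1: some distribution of $x$ has $\mathbb E\,n(x,\gamma)\ge h$ for all $\gamma\in\Gamma$.* These expectations depend only on the marginals, so we may take the $x_i$ independent. Then $\Pr[n(x,\gamma)=0]\le e^{-h}<1/|\Gamma|$. Hence there is an $x$ such that no element of $\Gamma$ is orthogonal to $V=\operatorname{span}\{d_i(x_i)\}_i$.

Mixing the coordinates of $x$ and $o$ shows that $f^2-f$ vanishes on $v+V$. The Fourier support of $f^2-f$ consists of vectors with at most two 1s. So the space $W$ of Lemma 1 lies in $U^\perp$, and $f$ is Boolean on $v+U$. The function $u\mapsto f(v+u)$ on $U$ has sparsity at most $r$. Together with the maps $d_i$, it exhibits the tensor on $Q$ as a parity tensor.

*Case 2: some distribution $\nu$ on $\Gamma$ has $\mathbb E\,n(x,\gamma)\le h$ for all $x\in Q$.* Then the numbers
$$\varepsilon_i=\max_{y\in Q_i}\nu\{\gamma:\langle\gamma,d_i(y)\rangle=1\}$$
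satisfy $\sum_i\varepsilon_i\le h$.

Regard $\nu$ as a distribution on the nonzero elements of the dual space $U^*$. Choose a subspace $Y\subseteq U^*$ of least dimension $k\ge1$ with $\nu(Y)\ge H_k/H_r$. One exists, since $U^*$ qualifies. Put $\tau=1/(kH_r)$. By minimality, every subspace $Y'\subset Y$ of codimension $j\ge1$ satisfies
$$\nu(Y\setminus Y')\ge(H_k-H_{k-j})/H_r\ge j\tau.\tag{8}$$

Each $d_i(y)$ defines a linear functional $c$ on $Y$, with $\nu\{\gamma\in Y:c(\gamma)=1\}\le\varepsilon_i$. We claim that at most $(2r)^{2\varepsilon_i/\tau}$ functionals have this property.

If $\varepsilon_i<\tau$, then (8) applied to the kernel shows that only the zero functional does. Otherwise, let $b=\lceil\varepsilon_i/\tau\rceil\le2\varepsilon_i/\tau$. The claim is clear if $b\ge k$, so assume $b<k$. Grow a subspace $Y'$ from $0$ until its codimension is $b$, each time adding a vector drawn from $\nu$ conditioned on $Y\setminus Y'$. At codimension $j$, the functional $c$ is nonzero on the new vector with probability at most $b/j$, by (8). Thus $c$ vanishes on the final subspace with probability at least
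$$\prod_{j=b+1}^k\Bigl(1-\frac bj\Bigr)=\binom kb^{-1}.$$
Exactly $2^b$ functionals vanish on that subspace. So there are at most $2^b\binom kb\le(2r)^b$ candidates for $c$, as claimed.

Split each $Q_i$ according to this functional. The number of resulting boxes is at most $(2r)^{2h/\tau}=2^{\lambda k}$. On each of them the new space $U$ is annihilated by $Y$, so its dimension has dropped by at least $k$. The induction hypothesis completes the proof. ∎

### D. The Extremal Boolean Rank

We can now state the structure theorem.

**Theorem 8.** *Let a binary $N$-way tensor have a real decomposition of length $r$. Its index set can be partitioned into at most $2^\eta$ boxes, on each of which it is an $r$-parity tensor, where*
$$\eta=\begin{cases}O(r^2+r\log N)&\text{in general,}\\ O(r\log^3r+r\log N)&\text{if the decomposition is regular.}\end{cases}$$

*Proof:* Apply Lemma 7 to each box of Lemma 6. ∎

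The Boolean rank of every such tensor is therefore within a factor $2^\eta$ of the Boolean rank of one of its own parity subtensors. In the worst case this gives the following.

**Theorem 9.** *Under the assumptions of Theorem 8,*
$$\log\operatorname{rank}_B(\mathcal X)\le\kappa(r)(N-1)+r+\eta,$$
*and $\mathcal X$ is a sum of at most $2^{\delta(r)N+\eta}$ binary rank-1 tensors with disjoint supports. Moreover,*
$$\kappa(r)(N-1-2\log r)\le\log\beta(N,r)\le\kappa(r)N+O(r^2+r\log N),$$
*so that for every $r$,*
$$\lim_{N\to\infty}\beta(N,r)^{1/N}=2^{\kappa(r)}.$$

*Proof:* The upper bounds follow by applying Proposition 3 to the boxes of Theorem 8. The lower bound is Proposition 2. ∎

The tensors of Proposition 2 have regular decompositions, so the coefficient $\kappa(r)$ cannot be lowered in the regular case either. By item 3 of Section II-C, the limit grows faster than any polynomial in $r$.

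**Corollary 10.** *Let a binary $N$-way tensor have a real decomposition of length $r$. Suppose that $N\ge r^{3/2}$, or that the decomposition is regular and $N\ge\sqrt r\log^3r$. Then its 1s can be partitioned into $2^{O(N\sqrt r)}$ boxes. The same bound holds for its Boolean and nonnegative ranks.*

*Proof:* In both ranges $\eta=O(N\sqrt r)$, and $\delta(r)=O(\sqrt r)$. ∎

**Corollary 11.** *The following statements are equivalent.*

1. *The log-rank conjecture holds for XOR functions.*
2. *There is a constant $c$ such that $\log\beta(N,r)=O(N\log^cr)$ whenever $N\ge r^2$.*

*In particular, the log-rank conjecture for matrices implies the second statement.*

*Proof:* By Section II-C, the first statement says that $\kappa(r)$ is polylogarithmic. For $N\ge r^2$ we have $r^2+r\log N=O(N)$, so Theorem 9 gives the second statement. For the converse, divide by $N$ and let $N$ tend to infinity. ∎

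## IV. Related Work

The question studied here was posed by Miettinen [1]. For matrices, the relations between Boolean, binary and real rank are surveyed by Parnas [15]. Draisma, Kushilevitz and Weinreb [16] stated a log-rank conjecture for tensors of each fixed order, and Li [17] showed that it fails for very large order if no dependence on the order is allowed. Hambardzumyan, Lovett and Shirley [18] express a binary tensor of real rank $r$ as a sum of $(cr\log r)^{N-1}$ boxes with coefficients $\pm1$, for a constant $c$. Such sums use cancellation and do not bound the Boolean rank.

The closest precursor of Theorem 8 that we know is due to Szegedy [19]. He proved that Boolean functions with bounded two-party communication complexity under every partition of the variables are computed by programs over finite commutative monoids. Our hypothesis is stronger. In return, the exponents are polynomial in $r$, only groups of the form $\mathbb F_2^m$ occur, and the sparsity $r$ is preserved. The last property is what gives the exact growth rate.

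Links between multiparty protocols for XOR functions and parity queries were found by Yao [20] and by Hosseini, Lovett and Yaroslavtsev [21]. Proposition 2 is a nondeterministic statement of this type. Those works assume the XOR structure, whereas Theorem 8 derives it from the real rank.

Several of our tools are classical. The quotient of two slices, $T(q)$, is the basis of decomposition by simultaneous diagonalization [5]. The maximal determinant $D_i$ is the $D$-optimality criterion of Kiefer and Wolfowitz [22]. The sources of the ideas in Lemmas 4 and 7 are given with those lemmas.

## V. Conclusions

We have shown that, at a fixed real rank, the Boolean rank of a binary tensor can grow exponentially with the order only through parity tensors. The worst-case growth per mode is exactly $2^{\kappa(r)}$. Unconditionally, this lowers the cost of a mode from $2^r$ to $2^{O(\sqrt r)}$ for tensors of sufficiently high order.

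This falls short of a complete answer to the question in [1] in two ways. The value of $\kappa(r)$ remains open, and Corollary 11 shows that a polylogarithmic bound on the rate would be equivalent to the log-rank conjecture for XOR functions. Also, for a fixed small order the error term exceeds the bound from slice enumeration. We do not know whether the nearly linear error term holds without regularity, or what form Theorem 8 takes for degenerate tensors, where border rank replaces rank.
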